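# The Intrinsic Geometry Visible in Quantum Samples: Dimension and Perelman's Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic dimension and scalar curvature are usually inferred from neighborhoods in a point cloud, but in $\mathbb R^m$ it can take exponentially many samples before any two are neighbors. We ask what intrinsic geometry can be recovered when the data distribution is supplied in superposition. For a manifold blurred by Gaussian noise of known small width $\tau$, measuring kinetic energy gives the dimension from $\Theta(m)$ copies. It also gives Perelman's functional $\mathcal F=\int(S+|\nabla\log\rho|^2)\rho\,dV$ to accuracy $\epsilon$ from $\Theta(m^2/\tau^4\epsilon^2)$ copies, where $S$ is the scalar curvature and $\rho$ the sampling density. For uniform sampling, $\mathcal F$ is the mean scalar curvature. Both tasks require $2^{\Omega(m)}$ classical samples. We then prove a converse: in each dimension, every intrinsic average that can be estimated from polynomially many copies is an affine function of $\mathcal F$.

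## I. Introduction

Under the *manifold hypothesis* [1], data in $\mathbb R^m$ concentrate near a submanifold of lower dimension. The *intrinsic dimension* counts its degrees of freedom, and the *scalar curvature* is the simplest measure of its departure from flatness. Estimating either is complicated by noise and by an unknown sampling density. Classical estimators [2–4] also need several observations in one small region, so their sample size grows with the volume of the manifold.

Quantum algorithms for the shape of data began with topological invariants [5]. Nghiem, Do, Wei and Phan [6] turned to geometry, proposing an algorithm for the dimension and scalar curvature of a noisy point cloud; see also [7]. Their input is a classical list of points and distances. However fast that list is processed, it must first be long enough to contain neighbors.

We ask which of these quantities become accessible when the input consists of *quantum samples* [8], whose amplitudes are the square roots of the data density. The closest precedents are the hidden-sphere algorithms of Childs, Schulman and Vazirani over finite fields [9], and Liu's curvelet algorithms for locating the center of a ball or shell [10]. They exploit the fact that a state concentrated near a surface carries its normal directions in Fourier space. We know of no earlier result on the intrinsic curvature of a general manifold in this model.

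We find that the dimension and exactly one curvature average can be estimated efficiently. That average is the functional Perelman introduced for the Ricci flow [11].

Section II reviews classical estimators, and Section III gives the quantum algorithm. Section IV states the classical lower bound, the optimality of the algorithm, and the converse. Proofs are in the appendices.

## II. Classical Algorithm

Let $M\subset\mathbb R^m$ be a smooth closed submanifold, possibly disconnected, of dimension $d\ge1$ and codimension $k=m-d\ge1$. Let $d\mu=\rho\,dV$ be a probability measure on $M$, with $\rho$ smooth and positive. We call $(M,\rho)$ a *weighted manifold*. An observation is

$$X=Y+\tau Z,\qquad Y\sim\mu,\quad Z\sim N(0,I_m),$$

with $Y,Z$ independent. Its density is $p=G_{\tau^2}*\mu$, where $G_T$ is the density of $N(0,TI_m)$.

Write $B$ for the second fundamental form and $H=\operatorname{tr}B$. For a normal vector $n$, define $A_n$ by $\langle A_nu,v\rangle=n\cdot B(u,v)$. The Gauss equation reads $S=|H|^2-|B|^2$.

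The classical pipeline in [2, 6] finds $d$ from local neighborhoods and reads $S$ from the volumes of small geodesic balls. Relative to a flat ball of radius $r$, these volumes are $1-Sr^2/[6(d+2)]+\cdots$. With Euclidean distance in place of geodesic distance, the expansion becomes [12]

$$1+\frac{2|B|^2-|H|^2}{8(d+2)}\,r^2+\cdots, \tag{II.1}$$

which depends on the embedding. The same combination governs Gaussian kernel sums [13].

Other estimators use derivatives of $p$. At small noise these determine the dimension [14, 15] and the second fundamental form [4], but they must themselves be learned from samples.

## III. Quantum Algorithm

We make three assumptions.

1. We receive copies of the state $\psi=\sqrt p\in L^2(\mathbb R^m)$. Appendix B gives the finite-qubit version.
2. The noise level $\tau$ is known.
3. $(M,\rho)$ is *$\Lambda$-regular* for some $\Lambda\ge1$.

Regularity means the following. The reach of $M$ is at least $1/\Lambda$, so points closer than this to $M$ have a unique nearest point. For each $y\in M$ there is a map $g$ from the ball of radius $1/\Lambda$ in $T_yM$ to the normal space, with $g(0)=0$ and $\nabla g(0)=0$. Its graph $\{y+u+g(u)\}$ lies in $M$ and contains all points of $M$ within $1/\Lambda$ of $y$. The derivatives of orders $1$ to $5$ of $g$ and of $\log\rho(y+u+g(u))$ have norm at most $\Lambda$. There is no bound on the volume.

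Perelman's weighted scalar curvature and its mean [11] are

$$S_\rho=S-2\Delta_M\log\rho-|\nabla\log\rho|^2,\qquad \mathcal F=\int S_\rho\,d\mu=\int\big(S+|\nabla\log\rho|^2\big)\,d\mu .$$

We also write $\mathcal B=\int|B|^2d\mu$, which is not intrinsic.

Our observable is the rescaled kinetic energy

$$U=-4\tau^2\Delta=4\tau^2|\xi|^2,$$

where $\xi$ is the momentum. For a flat manifold with constant density, only the $k$ normal directions carry energy, and $U$ has the $\chi^2_k$ distribution. Appendix A shows that in general

$$\langle U\rangle\approx k+\tau^2\big(\mathcal F-\tfrac12\mathcal B\big),\qquad \langle(U-k)^2\rangle\approx2k+2\tau^2\mathcal B. \tag{III.1}$$

The embedding therefore cancels from the mean of

$$L(U)=(U-k)+\tfrac14\big[(U-k)^2-2k\big].$$

**Algorithm 1.**

1. Apply the quantum Fourier transform to each copy, measure $\xi$, and record $U$.
2. Round the sample mean of $U$ to obtain $k$, and output $d=m-k$.
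3. On fresh copies, output the sample mean of $L(U)/\tau^2$ as the estimate of $\mathcal F$.

Curvature corrections to a radial power spectrum are familiar from small-angle scattering [16]. If $\psi$ were simply a Gaussian blur of $\sqrt\rho\,dV$, the only curvature at this order would be the combination in (II.1). Taking the square root *after* blurring produces a second term, proportional to $\mathcal B$ (Appendix E). The Gauss equation then combines the two into an intrinsic quantity.

A Hadamard test localizes the measurement to a window $w$, giving our first result.

**Theorem III.1.** *There is an absolute constant $C$ such that the following holds. Let $(M,\rho)$ be $\Lambda$-regular, $0<\epsilon<1$, and $0<\tau\le\epsilon(m\Lambda)^{-C}$. With probability at least $2/3$:*

*(a) $O(m)$ copies of $\psi$ determine $d$.*

*(b) Let $w:\mathbb R^m\to[-1,1]$ be a given function whose derivatives of orders $1$ to $5$ are bounded by $\Lambda$. Then $O(m^2/\tau^4\epsilon^2)$ copies determine $\int wS_\rho\,d\mu$ to accuracy $\epsilon$. The choice $w=1$ gives $\mathcal F$.*

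*The copies are measured one at a time. If $M\subset[-\ell,\ell]^m$ with $\ell\ge1$, each copy needs $O(m\log(\ell/\tau))$ qubits and $O(m\log^2(\ell/\tau))$ gates, plus one controlled phase computed from $w$ or its second derivatives.*

## IV. Discussion

**Classical algorithm.** Any method that starts from an ordinary point cloud needs exponentially more data.

**Theorem IV.1.** *There are absolute constants $c,\Lambda>0$ such that, for large $m$ and every $\tau\ge0$, finding $d$ or estimating $\mathcal F$ to accuracy $1/2$ requires $2^{cm}$ independent samples of $X$. This holds even for connected $\Lambda$-regular submanifolds of the unit sphere with $d\le3$ and uniform density.*

All lower bounds refer to success probability $2/3$. This one allows unlimited computation, so it also applies to quantum algorithms that receive the sampled points and their distances, as in [6].

**Optimal quantum advantage.** Entangled measurements cannot improve the copy counts of Theorem III.1.

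**Theorem IV.2.** *Fix $a\ge1$. Let $m$ be large, $m^{-a}\le\tau\le1/m$, and $\epsilon\le1/5$. Finding $d$ requires $\Omega(m)$ copies, and estimating $\mathcal F$ to accuracy $\epsilon$ requires $\Omega_a(m^2/\tau^4\epsilon^2)$ copies. This holds with $d\le2$, uniform density, and an absolute $\Lambda$.*

**Other intrinsic quantities.** Any two geometries with the same $d$ and $\mathcal F$ can be presented so that polynomially many copies do not distinguish them. We call the pieces of a disjoint union *grains*. Isometries of weighted manifolds are required to preserve the density.

**Theorem IV.3.** *Let $(M_0,\rho_0)$ and $(M_1,\rho_1)$ be closed weighted Riemannian manifolds with the same dimension $d$ and the same $\mathcal F$. Fix an integer $K\ge1$ and any two auxiliary closed weighted $d$-manifolds $P,P'$ with different values of $\mathcal F$.*

*There are constants $\Lambda,C$ such that, for all $m\ge C$ and $0<\tau\le1/m$, there are random $\Lambda$-regular weighted manifolds $\mathcal M_0,\mathcal M_1\subset\mathbb R^m$, of diameter at most $(m/\tau)^C$, with these properties.*

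*(a) $\mathcal M_i$ is an equally weighted union of grains. All but a fraction $C\tau^2$ are isometric to $(M_i,\rho_i)$, and the rest to $P$ or $P'$.*

*(b) The average states of $m^K$ quantum samples of $\mathcal M_0$ and of $\mathcal M_1$ are within trace distance $C/\sqrt m$.*

An *intrinsic average* is a real isometry invariant of closed weighted $d$-manifolds that is affine under weighted disjoint unions. Examples are $\int S\,d\mu$, $\int S^2d\mu$ and $\int|\mathrm{Ric}|^2d\mu$.

Call such an invariant *efficiently estimable* if there are $a,K\ge1$ with the following property. For every $\Lambda$ and $\epsilon$, and all sufficiently large $m$, it can be estimated to accuracy $\epsilon$ on $\Lambda$-regular inputs from $m^K$ copies at noise $\tau=m^{-a}$. At these noise levels, this covers every copy bound polynomial in $m,\Lambda,1/\tau,1/\epsilon$.

**Corollary IV.1.** *An intrinsic average is efficiently estimable if and only if it equals $\alpha+\beta\mathcal F$ for some constants $\alpha,\beta$.*

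For example, a uniformly sampled unit sphere has the same $\mathcal F$ as a flat two-torus with $\int|\nabla\log\rho|^2d\mu=2$. Thus mean scalar curvature is easy under uniform sampling and hard under unknown sampling. Likewise, by Gauss–Bonnet all uniformly sampled two-tori have $\mathcal F=0$, so $\int S^2d\mu$ is hard.

| Objective | Classical samples | Quantum samples |
|---|---|---|
| Dimension | $2^{\Omega(m)}$ | $\Theta(m)$ |
| Mean scalar curvature, uniform density | $2^{\Omega(m)}$ | $\Theta(m^2/\tau^4\epsilon^2)$ |
| $\mathcal F$, unknown density | $2^{\Omega(m)}$ | $\Theta(m^2/\tau^4\epsilon^2)$ |
| Any intrinsic average not affine in $\mathcal F$ | superpolynomial | superpolynomial |

**Table I.** Worst-case sample complexity at sufficiently small inverse-polynomial noise.

**Scope.** These results count copies. They do not provide a way to prepare quantum samples from a stored point cloud. The curvature estimator relies on isotropic Gaussian noise, with $\tau$ known to relative accuracy of order $\epsilon\tau^2/m$. The hard instances in Theorems IV.2 and IV.3 are disconnected, and in the latter $\Lambda$ depends on $K$.

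## V. Conclusion

Quantum samples give the dimension and Perelman's functional of a noisy data manifold at a cost independent of its volume. The advantage over classical samples is exponential and unconditional. It does not extend to other intrinsic averages, because the freedom to choose an isometric embedding hides them. It remains open whether the converse holds for connected manifolds, and which functional, if any, replaces $\mathcal F$ under non-Gaussian noise.

## References

[1] C. Fefferman, S. Mitter, H. Narayanan, *Testing the manifold hypothesis*, J. Amer. Math. Soc. 29 (2016).

[2] A. Hickok, A. J. Blumberg, *An intrinsic approach to scalar-curvature estimation for point clouds*, arXiv:2308.02615.

[3] E. Aamari, C. Levrard, *Nonasymptotic rates for manifold, tangent space and curvature estimation*, Ann. Statist. 47 (2019).

[4] J. Chen, R. Li, Z. Yao, *Estimation of Riemannian quantities from noisy data via density derivatives*, arXiv:2603.27171.

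[5] S. Lloyd, S. Garnerone, P. Zanardi, *Quantum algorithms for topological and geometric analysis of data*, Nat. Commun. 7 (2016).

[6] N. A. Nghiem, T. K. Do, T.-C. Wei, T. V. Phan, *Quantum algorithm for estimating intrinsic geometry*, arXiv:2508.06355.

[7] N. A. Nghiem, L. Nguyen, T. K. Do, T.-C. Wei, T. V. Phan, *Quantum algorithm for estimating Ollivier-Ricci curvature*, arXiv:2512.09822.

[8] D. Aharonov, A. Ta-Shma, *Adiabatic quantum state generation and statistical zero knowledge*, STOC 2003.

[9] A. M. Childs, L. J. Schulman, U. V. Vazirani, *Quantum algorithms for hidden nonlinear structures*, FOCS 2007.

[10] Y.-K. Liu, *Quantum algorithms using the curvelet transform*, arXiv:0810.4968.

[11] G. Perelman, *The entropy formula for the Ricci flow and its geometric applications*, arXiv:math/0211159.

[12] L. Karp, M. Pinsky, *Volume of a small extrinsic ball in a submanifold*, Bull. London Math. Soc. 21 (1989).

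[13] J. Bernstein, *Rigidity properties of Colding-Minicozzi entropies*, arXiv:2306.11618.

[14] Y. Wu, S. Verdú, *MMSE dimension*, IEEE Trans. Inf. Theory 57 (2011).

[15] J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb, *Diffusion models encode the intrinsic dimension of data manifolds*, ICML 2024.

[16] R. Kirste, G. Porod, Kolloid-Z. Z. Polym. 184, 1 (1962).

[17] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. 93 (1959).

[18] T. Giurgică-Tiron, A. Bouland, *Pseudorandomness from subset states*, arXiv:2312.09206; F. G. Jeronimo, N. Magrafta, P. Wu, arXiv:2312.15285.

[19] O. Lepski, A. Nemirovski, V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Relat. Fields 113 (1999).

[20] J. Nash, *$C^1$ isometric imbeddings*, Ann. Math. 60 (1954); *The imbedding problem for Riemannian manifolds*, Ann. Math. 63 (1956).

## Appendix A: A derivation of the kinetic-energy formula

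In Appendices A and B, $O^*(\cdot)$ hides a factor $(m\Lambda)^C$ with $C$ absolute. We assume $\tau\le(m\Lambda)^{-C_0}$ for a sufficiently large absolute $C_0$. Expansions of $p$ near $M$ appear in [4]. We need the second-order terms, with errors polynomial in the dimension and independent of the volume.

### 1. Posterior moments

The function $\tau^{|\alpha|}\partial^\alpha p/p$ is the conditional expectation, given $X$, of a polynomial in $Z$ of degree $|\alpha|$. Hence $\tau^{|\alpha|}\partial^\alpha\psi/\psi$ is a universal linear combination of products of conditional moments, of total order at most $|\alpha|$. Jensen's inequality gives

$$|\tau^{|\alpha|}\partial^\alpha\psi(x)|^2\le C_\alpha\int\Big(1+\frac{|x-y|}{\tau}\Big)^{2|\alpha|}G_{\tau^2}(x-y)\,d\mu(y). \tag{A.1}$$

Using $\Delta\psi/\psi=\Delta p/(2p)-|\nabla p|^2/(4p^2)$, we also obtain

$$W:=\frac{U\psi}{\psi}(X)=2m-2\,\mathbb E\big[|Z|^2\mid X\big]+\big|\mathbb E[Z\mid X]\big|^2. \tag{A.2}$$

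Note that $\langle U\rangle=\mathbb EW$ and $\langle(U-k)^2\rangle=\mathbb E(W-k)^2$.

**Lemma A.1.** *Both formulas (III.1) hold with error $O^*(\tau^3)$. For $w$ as in Theorem III.1,*

$$\mathbb E[w(X)L(W)]=\tau^2\int wS_\rho\,d\mu+O^*(\tau^3). \tag{A.3}$$

*Moreover, $\|L(U)\psi\|^2=O(k^2)$.*

The rest of this appendix proves the lemma.

### 2. Localization

Put $R=\tau^{-1/10}$. Let $\mathcal G$ be the event that

$$X=y+\tau\zeta,\qquad Y=y+\tau v+g(\tau v),$$

where $y\in M$, $\zeta$ is normal with $|\zeta|\le R$, and $v$ is tangent with $|v|\le2R$. By regularity this representation is unique, and $\mathcal G$ contains $\{|Z|\le R\}$. Thus $\Pr(\mathcal G^c)\le2^{m/2}e^{-R^2/4}\le e^{-R^2/8}$.

For a monomial $\phi(Z)$ of bounded degree,

$$\mathbb E[\phi\mid X]-\mathbb E[\phi\mid X,\mathcal G]=\mathbb E[\phi1_{\mathcal G^c}\mid X]-\Pr(\mathcal G^c\mid X)\,\mathbb E[\phi\mid X,\mathcal G].$$

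On $\mathcal G$ we have $|Z|\le4R$. By Jensen and Cauchy–Schwarz, this difference is therefore smaller than any fixed power of $\tau$ in each fixed $L^q(\mathcal G)$. With negligible error we may discard $\mathcal G^c$, condition all posterior moments on $\mathcal G$, and extend truncated Gaussian integrals of polynomials to the whole space.

Write $\simeq$ for equality up to $O^*(\tau^3)(1+|\zeta|+|v|)^C$.

### 3. Expansion

Set $\bar g=g(\tau v)/\tau$, so that $Z=\zeta-\bar g-v$. Relative to $\mu(dy)$ and standard Gaussian measures in $\zeta,v$, the joint density on $\mathcal G$ is $\det(I-\tau A_\zeta)e^\Phi$, where

$$\Phi=\zeta\cdot\bar g-\tfrac12|\bar g|^2+f(\tau v),\qquad f(u)=\log\frac{\rho(y+u+g(u))}{\rho(y)}+\tfrac12\log\det(I+\nabla g^{T}\nabla g).$$

Here $\nabla f(0)=b:=\nabla\log\rho(y)$ and $\Delta f(0)=\Delta_M\log\rho+|B|^2$. The third derivatives of $f$ are $O^*(1)$. On $\mathcal G$, both $|\Phi|$ and $|\log\det(I-\tau A_\zeta)|$ are at most $1$, so exponentiating preserves our error bounds.

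Taylor's theorem gives $\Phi\simeq\tau\Phi_1+\tau^2\Phi_2$, with

$$\Phi_1=\tfrac12\langle A_\zeta v,v\rangle+b\cdot v,\qquad \Phi_2=\tfrac16\zeta\cdot\nabla^3g(v,v,v)-\tfrac18|B(v,v)|^2+\tfrac12\nabla^2f(v,v).$$

For standard Gaussian $v$, we have $\mathbb E_v|B(v,v)|^2=|H|^2+2|B|^2$ and $\operatorname{Var}_v\Phi_1=\frac12|A_\zeta|^2+|b|^2$. Hence

$$\log\mathbb E_ve^\Phi\simeq\tfrac\tau2H\cdot\zeta+\tau^2\big(\tfrac14|A_\zeta|^2+c\big),\qquad c=\frac{\Delta_M\rho}{2\rho}+\frac{2|B|^2-|H|^2}{8}.$$

Also $\log\det(I-\tau A_\zeta)\simeq-\tau H\cdot\zeta-\frac12\tau^2|A_\zeta|^2$. Put $\eta=\zeta+\tau H/2$. Completing the square shows that the density of $(y,\eta)$, relative to $\mu$ and the standard Gaussian, is

$$\simeq1+\tau^2\Big(\frac{\Delta_M\rho}{2\rho}+\frac{|B|^2-|A_\eta|^2}{4}\Big). \tag{A.4}$$

Given $X$, the vector $v$ is a standard Gaussian tilted by $e^\Phi$. To first order, its mean is $\tau b$ and its second-moment matrix is $I+\tau A_\zeta$. Its third moments vanish at order zero. Therefore

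$$\mathbb E[\bar g\mid X]\simeq\tfrac\tau2H+\tfrac{\tau^2}2\sum_{i,j}(A_\zeta)_{ij}B_{ij},$$

and

$$|\mathbb E[Z\mid X]|^2\simeq|\zeta|^2-\tau H\cdot\zeta+\tau^2\big(\tfrac14|H|^2-|A_\zeta|^2+|b|^2\big).$$

Gaussian integration by parts, whose boundary term is negligible, gives $\mathbb E[|v|^2\mid X]\simeq d+\mathbb E[v\cdot\nabla_v\Phi\mid X]$. Insert this in $|Z|^2=|\zeta|^2+|v|^2-2\zeta\cdot\bar g+|\bar g|^2$. The terms $\tau\langle A_\zeta v,v\rangle$ cancel, leaving

$$\mathbb E[|Z|^2\mid X]\simeq|\zeta|^2+d+\tau^2\Big(|b|^2+\Delta f(0)-\frac{|H|^2+2|B|^2}{4}\Big)=|\zeta|^2+d+2\tau^2c.$$

The Gauss equation gives $\frac12|H|^2+|b|^2-4c=S_\rho$. With $D=|\eta|^2-k$, equation (A.2) becomes

$$W-k\simeq-D+\tau^2\big(S_\rho-|A_\eta|^2\big). \tag{A.5}$$

### 4. Averaging

For standard Gaussian $\eta$, we have $\mathbb ED=0$, $\mathbb ED^2=2k$ and $\mathbb ED^3=8k$. Rotational invariance then gives

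$$\mathbb E|A_\eta|^2=|B|^2,\qquad \mathbb E\big[D|A_\eta|^2\big]=2|B|^2,\qquad \mathbb E\big[(D^2-2k)|A_\eta|^2\big]=8|B|^2.$$

Together with (A.4), (A.5) and $\int\Delta_M\rho\,dV=0$, these prove (III.1).

Next,

$$L(W)\simeq\tfrac14(D^2-4D-2k)+\tau^2\big(1-\tfrac D2\big)\big(S_\rho-|A_\eta|^2\big).$$

The first term is radial and orthogonal to $1$ and $D$, so it is orthogonal to every polynomial in $\eta$ of degree at most two. Up to $\simeq$, the product of $w(X)$ with (A.4) is such a polynomial, with leading term $w(y)$. The second term has Gaussian mean $\tau^2S_\rho$. This proves (A.3).

Finally, $L(U)\psi/\psi$ is a polynomial in posterior moments of order at most four, with $O^*(1)$ terms and coefficients. At order zero, these moments are those of the flat model $Z=\zeta-v$, in which $U\sim\chi_k^2$. Hence

$$\|L(U)\psi\|^2=\mathbb EL(\chi_k^2)^2+O^*(\tau)=O(k^2).\qquad\blacksquare$$

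## Appendix B: Quantum procedure and complexity analysis

We prove Theorem III.1.

**Dimension and $\mathcal F$.** By Lemma A.1, $U$ has mean within $1/4$ of $k$ and variance $O(k)$. The variable $L(U)/\tau^2$ has mean $\mathcal F+O^*(\tau)$ and variance $O(k^2/\tau^4)$. Chebyshev's inequality proves (a), and (b) for $w=1$.

**Windows.** We use the operator identities

$$(U-k)w(U-k)=\tfrac12\{w,(U-k)^2\}-\tfrac12[U,[U,w]],$$

$$[\Delta,[\Delta,w]]=\Delta^2w+4\nabla\Delta w\cdot\nabla+4\sum_{i,j}w_{ij}\partial_i\partial_j,$$

where $w_{ij}=\partial_i\partial_jw$. After integration by parts they give

$$\mathbb E[w(X)L(W)]=\langle w\psi,L(U)\psi\rangle+8\tau^2\sum_{i,j}\langle w_{ij}\psi,\tau^2\xi_i\xi_j\psi\rangle+2\tau^4\langle\Delta^2w\rangle. \tag{B.1}$$

The last term is $O^*(\tau^4)$ and can be dropped.

For the other terms, prepare $(|0\rangle\psi+|1\rangle e^{i\theta(x)}\psi)/\sqrt2$ from one copy. Measure the control in the Hadamard basis, obtaining $s=\pm1$, and measure $\xi$. For a real even polynomial $q$, the output $s\,q(\xi)$ has mean $\langle(\cos\theta)\psi,q(\xi)\psi\rangle$ and second moment

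$$\tfrac12\|q(\xi)\psi\|^2+\tfrac12\|q(\xi)e^{i\theta}\psi\|^2.$$

For the first term of (B.1), take $\cos\theta=w/2$ and $q=L(U)$, and double the output. The derivatives of $\theta$ are $O^*(1)$. Leibniz's rule and (A.1) give $\|L(U)e^{i\theta}\psi\|\le\|L(U)\psi\|+O^*(\tau)=O(k)$.

For the second term, choose $(i,j)$ uniformly, take $\cos\theta=w_{ij}/(2\Lambda)$ and $q=\tau^2\xi_i\xi_j$, and multiply the output by $16\Lambda m^2\tau^2$. The second moment is $O^*(\tau^4)\le1$. Equation (A.3) and Chebyshev's inequality prove (b).

**Finite registers.** Use amplitudes proportional to $\psi(x)$ on a periodic grid in $[-2\ell,2\ell)^m$ of spacing $\delta\asymp\tau^4$. In the estimators, replace $\xi_j$ by $\sin(\delta\xi_j)/\delta$. This replaces derivatives by central differences. The normalization, means and second moments become Riemann sums of products of differences of order at most four.

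Taking the supremum in (A.1) over a ball of radius $\tau/m$ multiplies its integrand by at most $Ce^{|x-y|/(m\tau)}$. For $|\alpha|\le5$, the resulting envelope has integral $O^*(1)$, with negligible mass outside $[-3\ell/2,3\ell/2]^m$. The mean value theorem and Cauchy–Schwarz therefore bound the difference and Riemann-sum errors by $O^*(\delta/\tau)=O^*(\tau^3)$.

The circuit consists of $m$ Fourier transforms on $O(\log(\ell/\tau))$ qubits each, together with the controlled phase. $\blacksquare$

## Appendix C: Classical sample complexity

We prove Theorem IV.1 by a birthday argument. We use Federer's criterion [17, Theorem 4.18]: a closed submanifold has reach at least $r$ if and only if

$$\operatorname{dist}(y'-y,T_yM)\le|y'-y|^2/(2r)\qquad\text{for all }y,y'\in M.$$

**A model manifold.** Let $\beta(s)=\exp[-1/(9/4-s^2)]$ for $|s|<3/2$, and zero otherwise. For a large multiple $N$ of three, define $\gamma:\mathbb R/N\mathbb Z\to\mathbb R^N$ by normalizing $\sum_i\beta(s-i)e_i$ to unit length.

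At most three consecutive coordinates of $\gamma(s)$ are nonzero. By strict log-concavity, $\gamma_{i+1}/\gamma_i$ has positive derivative on the interval where both coordinates are positive. Thus $\gamma$ is an embedding.

Let $\Sigma\subset S^3$ be a great circle, a great two-sphere, or the flat Clifford torus. Then

$$M^*=\{\gamma(s)\otimes u:\ u\in\Sigma\}\subset\mathbb R^N\otimes\mathbb R^4$$

is embedded, with product metric $|\gamma'|^2ds^2+|du|^2$. Its dimension and scalar curvature are $(2,0)$, $(3,2)$ and $(3,0)$, respectively.

Its regularity is independent of $N$. Indeed, points whose parameters $s$ are at least $3$ apart are orthogonal. All other pairs lie, after a shift of indices, in one fixed compact piece.

**Random placement.** Choose orthogonal subspaces $E_0,E_1,E_2\subset\mathbb R^m$ of dimension $\lfloor m/3\rfloor$. Let $F_i:\mathbb R^4\to E_{i\bmod3}$ be independent uniformly random isometries, and set $F(e_i\otimes u)=F_iu$.

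By concentration on the sphere, $\|F_i^TF_j\|\le1/20$ for all $i\ne j$, except with probability $O(N^2e^{-c'm})$. Take $N\asymp e^{c'm/3}$.

On this event, $F$ changes squared norms by at most $25\%$ on vectors supported on six blocks. It is an exact isometry on any three consecutive blocks. Hence $FM^*$ is an isometric copy of $M^*$ in the unit sphere. Federer's criterion and the local derivative bounds survive this bounded distortion, so $FM^*$ is $\Lambda$-regular for an absolute $\Lambda$.

**Indistinguishability.** A uniform sample is $\sum_i\gamma_i(s)F_iu$, where $u$ is uniform on $\Sigma$ and $s$ has a $1$-periodic density independent of $\Sigma$. With probability $1-O(t^2/N)$, a set of $t$ samples uses disjoint sets of indices $i$.

Conditionally on such values of $s$, the vectors $F_iu$ that occur are independent uniform unit vectors in their subspaces, whatever $\Sigma$ is. The three sample laws are therefore within total variation $O(t^2/N)+o(1)$. Adding noise cannot increase this distance. $\blacksquare$

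## Appendix D: Reducing quantum samples to energy measurements

### 1. Randomly scattered grains

The next lemma shows that scattering many grains at random leaves only their energy distribution visible. Restricting to distinct indices, as its proof does, is a standard step in the study of random subset states [18].

**Lemma D.1.** *Consider finitely many $\Lambda$-regular weighted $d$-manifolds in the ball of radius $r$ about $0\in\mathbb R^m$, with quantum samples $\psi_j$ at noise $\tau\le1$. Let $(\pi_j)$ be a probability vector, and let $\nu$ be the law of $U$ in $\sum_j\pi_j|\psi_j\rangle\langle\psi_j|$.*

*For every $N$ there is a random $\Lambda$-regular union of $N$ equally weighted rigid copies, with independent types of law $(\pi_j)$, whose quantum sample $\Psi$ satisfies*

$$\big\|\mathbb E\,|\Psi\rangle\langle\Psi|^{\otimes t}-\mathcal E(\nu^{\otimes t})\big\|_1=O(t/\sqrt N).$$

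*The channel $\mathcal E$ depends only on $m,\tau,r,N,t$. The diameter of the union is polynomial in $m,r,N$.*

**Proof.** We may assume that $t/\sqrt N$ is small. Put $\delta=N^{-1/2}$, $r'=r+2+\sqrt m/\delta$ and $\ell=mr'/\delta^2$. Arrange $N$ cubes of side $\ell$ in a row.

Independently in each cube, choose a type, a uniform rotation, and a uniform center $a$. Place the rotated grain at $a$, unless $a$ is within $r'$ of the boundary. In that case, which has probability at most $2\delta^2$, place it at the middle. Distinct grains are at distance at least $4$, so regularity is preserved.

*One cube.* Let $\varphi$ be the rotated grain's quantum sample, centered at zero, restricted to the ball of radius $r'$ and normalized. The discarded mass is at most $\delta^2$. Let $\phi'$ be $\varphi$ translated to the grain's actual position.

For comparison, choose $q$ uniformly in $[-\pi/\ell,\pi/\ell)^m$. Translate $e^{-iq\cdot x}\varphi(x)$ by $a$, periodically in the cube, and delete its constant Fourier mode. Call the result $v$. The phase changes the vector by $O(\delta^2)$, and the deleted mode has squared norm at most $(2r'/\ell)^m$. Thus

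$$\|v\|\le1,\qquad \mathbb E\|v-\phi'\|^2=O(\delta^2).$$

Averaging over $a$ gives $\mathbb Ev=0$ and makes $\omega=\mathbb E|v\rangle\langle v|$ diagonal in the plane waves of the cube. Averaging over $q$ shows that its entry at a nonzero frequency $\xi\in(2\pi/\ell)\mathbb Z^m$ is the probability that the momentum of $\varphi$ rounds to $\xi$.

Because the rotation is uniform, $\omega$ can be prepared to error $O(\delta)$ from one draw $u\sim\nu$. Choose a uniformly random vector of length $\sqrt u/(2\tau)$, round it to the lattice, and output that plane wave.

*All cubes.* Let $\Psi'=N^{-1/2}\sum_i|i\rangle\phi_i'$ and $\Theta=N^{-1/2}\sum_i|i\rangle v_i$, where $i$ labels the cube. Pointwise, $\Psi\ge\sqrt{1-\delta^2}\,\Psi'$, so $\|\Psi-\Psi'\|^2\le2\delta^2$. Consequently,

$$\mathbb E\|\Psi^{\otimes t}-\Theta^{\otimes t}\|=O(t\delta).$$

The part of $\Theta^{\otimes t}$ with a repeated cube label has norm at most $t/\sqrt N$. The remainder is

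$$\sqrt{t!/N^t}\sum_{|I|=t}V_I\bigotimes_{i\in I}v_i,$$

where $V_I$ attaches the distinct labels in $I$ and symmetrizes, normalized to be an isometry.

In the averaged density operator, terms with $I\ne I'$ vanish because the $v_i$ are independent and have mean zero. What remains is $(t!/N^t)\sum_IV_I\,\omega^{\otimes t}V_I^\dagger$. Up to error $t^2/N$, this is obtained by applying $V_I$ to $\omega^{\otimes t}$ for a uniformly random $I$. $\blacksquare$

### 2. Moment matching

If the grains lie in $\mathbb R^{m_0}\subset\mathbb R^m$, their quantum samples are Gaussian in the other coordinates. Their energy is then the energy in $\mathbb R^{m_0}$ plus an independent $\chi^2_{m-m_0}$. This allows us to use moment matching, a standard lower-bound method [19].

For densities $f,f'$, put $\mathsf D(f,f')=\int(f-f')^2/(f+f')$. This dominates the squared Hellinger distance, so the laws of $t$ independent draws are within total variation $\sqrt{t\mathsf D}$.

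**Lemma D.2.** *Let $A,A'\ge0$ be random variables whose $2K$-th moments are at most $C_0$. Let $f,f'$ be their densities after adding an independent $\chi_n^2$. For large $n$,*

$$\mathsf D(f,f')\le C\Big(\sum_{j=1}^{2K-1}\frac{(\mathbb EA^j-\mathbb EA'^j)^2}{n^j}+n^{-K}\Big),$$

*where $C$ and the threshold for $n$ depend only on $K,C_0$.*

**Proof.** Let $g_n$ be the $\chi_n^2$ density. Rodrigues' formula and the norms of the Laguerre polynomials give

$$\int u^j\,\frac{g_n^{(j)}(u)^2}{g_n(u)}\,du=\frac{j!}{2^j}.$$

Hence $\int_{u\ge n/2}(g_n^{(j)})^2/g_n\le j!/n^j$. Cauchy–Schwarz also gives $\|g_n^{(2K)}\|_1=O(n^{-K})$.

Taylor's theorem applied to $f(u)=\mathbb Eg_n(u-A)$ yields $f-f'=Q+R$, where

$$Q=\sum_{j=1}^{2K-1}\frac{(-1)^j}{j!}(\mathbb EA^j-\mathbb EA'^j)\,g_n^{(j)},\qquad \|R\|_1=O(n^{-K}).$$

Choose a constant $s$ with $\Pr(A\le s)\ge1/2$. For $u\ge n/2$,

$$f(u)\ge\tfrac12(1-2s/n)^{n/2}g_n(u)\ge c\,g_n(u).$$

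Considering whether $|Q|\ge|R|$ shows that $(f-f')^2/(f+f')\le4Q^2/f+2|R|$. Integrate this over $u\ge n/2$. The remaining region has exponentially small mass under both densities. $\blacksquare$

## Appendix E: The energy distribution to all orders

Here $(M,\rho)\subset\mathbb R^m$ is fixed, and constants may depend on it. For $1\le z\le2$, define

$$\mathcal Z_\tau(z)=z^{k/2}\big\langle\psi,e^{-(z-1)U/2}\psi\big\rangle.$$

Its derivatives at $z=1$ determine the moments of $U$.

**Lemma E.1.** *There are Laurent polynomials $Q_l(z)=\sum_{|n|\le l}q_{l,n}z^n$, with $Q_l(1)=0$, such that for every $K$*

$$\mathcal Z_\tau(z)=1+\sum_{l=1}^K\tau^{2l}Q_l(z)+O(\tau^{2K+2}).$$

*The expansion can be differentiated any fixed number of times in $z$. The extreme coefficients $a_l=q_{l,l}$ and $c_l=q_{l,-l}$ are given, as $s\to0$, by*

$$(8\pi s)^{-d/2}\iint\sqrt{\rho(y)\rho(y')}\,e^{-|y-y'|^2/8s}\,dV\,dV'\sim1+\sum_{l\ge1}a_ls^l, \tag{E.1}$$

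$$\int\mathbb E_\eta\det(I+sA_\eta^2)^{1/4}\,d\mu\sim1+\sum_{l\ge1}c_ls^l, \tag{E.2}$$

*where $\eta$ is a standard Gaussian in the normal space. Moreover, $\mathcal F=4c_1-2a_1$.*

**Proof.** *Step 1: an integral formula for $\psi$.* Fix a closed tube around $M$ of radius less than the reach. For $x=y+\nu$ in the tube, with $\nu$ normal, the function $y'\mapsto|x-y'|^2/2$ on $M$ has a unique minimum at $y$, with Hessian $I-A_\nu$. Laplace's method with parameters gives, for smooth $u>0$,

$$G_T*(u\,dV)(x)=(2\pi T)^{-k/2}e^{-|\nu|^2/2T}\beta_u(x,T).$$

Here $\beta_u$ is smooth up to $T=0$, and $\beta_u(x,0)=u(y)\det(I-A_\nu)^{-1/2}$.

Put $h(x,T)=\sqrt{\beta_\rho(x,T)}/\beta_{\sqrt\rho}(x,2T)$. In the tube,

$$\psi(x)=(8\pi\tau^2)^{k/4}\int_M h(x,\tau^2)\,G_{2\tau^2}(x-y)\sqrt{\rho(y)}\,dV(y),$$

and $h(y+\nu,0)=\det(I-A_\nu)^{1/4}$.

Under the integral, replace $h$ by its degree-$J$ Taylor polynomial $h_J(y;x-y,\tau^2)$ at $(y,0)$. Use the result on all of $\mathbb R^m$. Inside the tube, the error in the Sobolev space $H^s$ is $O(\tau^{J-C_s})$, with $C_s$ independent of $J$. Outside, both functions are exponentially small in $H^s$, by (A.1) and Gaussian decay. Taking $J$ large, we may use this approximation to compute any fixed part of the expansion and its derivatives.

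*Step 2: Fourier transformation.* With $\hat f(\xi)=\int fe^{-i\xi\cdot x}dx$, the approximation has transform

$$(8\pi\tau^2)^{k/4}e^{-\tau^2|\xi|^2}\int_M\sigma(y,\tau^2\xi,\tau^2)\,e^{-i\xi\cdot y}\,dV,$$

where

$$\sigma(y,\omega,\tau^2)=\sqrt{\rho(y)}\;\mathbb E_Z\,h_J\big(y;-2i\omega+\sqrt2\,\tau Z,\tau^2\big)$$

is a polynomial in $\omega$ and $\tau^2$. Let $\Sigma(y,y',\omega,\tau^2)$ be the polynomial that equals $\sigma(y,\omega,\tau^2)\overline{\sigma(y',\omega,\tau^2)}$ for real $\omega$.

Set $T=4\tau^2z$. Plancherel's theorem and completion of the square give

$$\mathcal Z_\tau(z)\sim(2\pi T)^{-d/2}\iint e^{-|y-y'|^2/2T}\;\mathbb E_Z\,\Sigma\Big(y,y',\frac{\tau^2}{\sqrt T}\Big[Z+i\frac{y'-y}{\sqrt T}\Big],\tau^2\Big)\,dV\,dV'.$$

*Step 3: counting powers.* A monomial $\tau^{2j}\omega^\alpha$ of $\Sigma$, with $|\alpha|=r$, contributes $\tau^{2j+2r}T^{-r/2}I(\sqrt T)$ for a function $I$ independent of $\tau$.

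Substituting $y'=y+\varepsilon v+g(\varepsilon v)$ near the diagonal shows that $I(\varepsilon)$ is smooth up to zero. Changing the signs of $\varepsilon,v,Z$ shows that its Taylor series has parity $(-1)^r$. The contribution therefore expands, with derivatives in $z$, in terms

$$\tau^{2l}z^n,\qquad l=j+r+n,\qquad n\in\mathbb Z,\quad n\ge-r/2.$$

In particular $|n|\le l$. Normalization gives the constant term $1$ and $Q_l(1)=0$.

The case $n=l$ forces $j=r=0$, which gives (E.1).

The case $n=-l$ forces $j=0$ and $n=-r/2$, so only $I(0)$ contributes. At $\varepsilon=0$, the tangential part of $Z+iv$ is a circular complex Gaussian. Averaging a polynomial over it sets that part to zero. For normal $\omega$, we have $|\sigma(y,\omega,0)|^2=\rho(y)\det(I+4A_\omega^2)^{1/4}$ through degree $J$. Since $4\tau^4/T=\tau^2/z$, this gives (E.2).

Finally, (E.2) gives $c_1=\mathcal B/4$. Comparing $\mathcal Z_\tau'(1)=(k-\langle U\rangle)/2$ with (III.1) gives $a_1=(\mathcal B-\mathcal F)/2$. $\blacksquare$

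## Appendix F: Optimality of the copy complexity

We prove Theorem IV.2. In each case, we apply Lemma D.1 with $N$ large, so it suffices to bound $\mathsf D$ for the energy laws.

**Dimension.** Use a unit circle and a unit two-sphere in $\mathbb R^3$ as the two grain types, one for each hypothesis. Their energy moments are bounded by (A.1). Lemma D.2 gives $\mathsf D=O(1/m)$, so $\Omega(m)$ copies are needed.

**Curvature.** For $r\in\{1,2\}$, consider in $\mathbb R^4$ a two-sphere of radius $r$ and a product of two circles of radius $r/\sqrt\pi$. Both have area $4\pi r^2$. For $r=1$, let a grain consist of four separated copies. All four grain types then have area $16\pi$, so every equally weighted union has uniform density.

By (III.1), the mean energies of the sphere and torus grains are

$$2+\tau^2/r^2+O(\tau^3)\qquad\text{and}\qquad2-\pi\tau^2/r^2+O(\tau^3).$$

For each $r$, mix the two so that the mean energy is exactly $2$. The sphere receives weight $\pi/(1+\pi)+O(\tau)$. The mean scalar curvatures of the mixtures for $r=1$ and $r=2$ differ by $3\pi/(2+2\pi)+O(\tau)>1$.

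Their first energy moments agree, and by Lemma E.1 each higher moment differs by $O(\tau^2)$. Lemma D.2 with $K\ge4a+2$ gives $\mathsf D(f,f')=O_a(\tau^4/m^2)$ for their energy densities in $\mathbb R^m$.

Now mix again, taking

$$f_\pm=\tfrac{1\pm5\epsilon}2f+\tfrac{1\mp5\epsilon}2f'.$$

The expected curvatures differ by more than $5\epsilon$, while $\mathsf D(f_+,f_-)=25\epsilon^2\mathsf D(f,f')$. For large $N$, the mean curvature of each random union is within $\epsilon$ of its expectation with probability at least $0.99$. An $\epsilon$-accurate estimator therefore distinguishes the ensembles, which requires $\Omega_a(m^2/\tau^4\epsilon^2)$ copies. $\blacksquare$

## Appendix G: Hiding the remaining geometry

### 1. Changing the embedding

Nash's theorem gives every closed smooth Riemannian manifold a smooth isometric embedding in some Euclidean space [20]. Embed $M_0,M_1$ in a common $\mathbb R^n$, with the coordinate $y_1$ not locally constant on either.

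We wind this coordinate around a helix, a simple case of Nash's twist [20]. For $0<\kappa<1$ and $\lambda\ge1$, set

$$\iota_{\kappa,\lambda}(y)=\Big(\sqrt{1-\kappa}\,y_1,\ y_2,\dots,y_n,\ \frac{\sqrt\kappa}{\lambda}\cos\lambda y_1,\ \frac{\sqrt\kappa}{\lambda}\sin\lambda y_1\Big).$$

This is an isometric embedding. Call the image of $M_i$, with its original density, a *twist* of $M_i$. For an embedded weighted manifold, write

$$\mathbf v=(c_1,a_2,c_2,\dots,a_K,c_K)\in\mathbb R^{2K-1}.$$

**Lemma G.1.** *As $M$ and $M'$ range over twists of $M_0$ and $M_1$, respectively, the convex hull of the vectors $\mathbf v(M)-\mathbf v(M')$ is all of $\mathbb R^{2K-1}$.*

**Proof.** We compute the growth of $c_l$ and $a_l$ as $\lambda\to\infty$. Write $e=\nabla y_1$ for the intrinsic gradient.

The second fundamental form of a twist is $\lambda\sqrt\kappa\,(e\otimes e)\,\nu+O(1)$, where $\nu$ is a unit normal. By (E.2),

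$$\lambda^{-2l}c_l\longrightarrow\binom{1/4}{l}(2l-1)!!\;\kappa^l\int|e|^{4l}\,d\mu. \tag{G.1}$$

For $a_l$, put $T=4s$ in (E.1), and parametrize the untwisted manifold by $y'=y+\sqrt Tv+g(\sqrt Tv)$. Then $\theta=(y_1'-y_1)/\sqrt T=e\cdot v+O(\sqrt T)$.

Twisting decreases $|y-y'|^2$ by $\kappa\lambda^{-2}(x^2-2+2\cos x)$, where $x=\lambda\sqrt T\theta$. It therefore multiplies the integrand of (E.1) by

$$\exp\Big(\kappa\sum_{j\ge1}\frac{(-1)^{j+1}}{(2j+2)!}(\lambda^2T)^j\,\theta^{2j+2}\Big).$$

The parameter $\lambda$ enters only through $\lambda^2T$. Thus $a_l$ is a polynomial in $\lambda^2$ of degree at most $l$, whose top coefficient is a polynomial in $\kappa$ without constant term. Gaussian integration of the part linear in $\kappa$ gives

$$\lambda^{-2l}a_l\longrightarrow\frac{(-2)^{l-1}}{(l+1)!}\,\kappa\int|e|^{2l+2}\,d\mu+O(\kappa^2). \tag{G.2}$$

The integrals in (G.1) and (G.2) are positive for both manifolds.

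Let $\Gamma$ be a nonzero linear functional of $\mathbf v$, and let $\alpha a_l+\beta c_l$ be its part of highest index.

- If $\alpha\ne0$, then $l\ge2$, because $a_1$ is absent from $\mathbf v$. For small fixed $\kappa$, the linear term of (G.2) dominates (G.1).
- If $\alpha=0$, the limit is given by (G.1) alone.

In either case, $\lambda^{-2l}\Gamma$ has a nonzero limit of the *same sign* on twists of $M_0$ and of $M_1$. Send $\lambda$ to infinity for $M_0$ if that sign is positive, and for $M_1$ otherwise. Then $\Gamma(\mathbf v(M)-\mathbf v(M'))\to+\infty$.

The convex hull thus lies in no half-space, so it is the whole space. $\blacksquare$

### 2. Proof of Theorem IV.3

*Choosing the grains.* By Lemma G.1, finitely many pairs of twists have differences of $\mathbf v$ whose convex hull contains a neighborhood of zero. Each of these pairs has zero difference in $\mathcal F$.

Add the two *exceptional* pairs $(P,P')$ and $(P',P)$, using fixed isometric embeddings. The differences of $(\mathcal F,\mathbf v)$ now have a convex hull containing a neighborhood of zero in $\mathbb R^{2K}$. Since $\mathcal F=4c_1-2a_1$, the same holds for the differences of $(a_1,c_1,\dots,a_K,c_K)$.

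This finite collection of grains lies in a fixed ball of some $\mathbb R^{m_0}$ and is $\Lambda$-regular for a fixed $\Lambda$.

*Choosing the weights.* For each grain, define

$$\mathbf q(\tau)=\Big(\sum_{l=|n|}^K\tau^{2(l-|n|)}q_{l,n}\Big)_{0<|n|\le K}.$$

The coordinates of $\mathbf q(0)$ are the $a_l$ and $c_l$, and $\mathbf q(\tau)=\mathbf q(0)+O(\tau^2)$. Let $\mathbf d_j(\tau)$ be the difference of $\mathbf q(\tau)$ across the $j$-th pair. For small $\tau$, the convex hull of these differences still contains a fixed ball about zero.

Choose a probability vector $\pi^0$ on the nonexceptional pairs with $\sum_j\pi_j^0\mathbf d_j(0)=0$. The residual $\sum_j\pi_j^0\mathbf d_j(\tau)$ is $O(\tau^2)$. Because of the fixed ball, it can be cancelled by adding nonnegative weights of total $O(\tau^2)$. After normalizing, we obtain a probability vector $\pi$ with

$$\sum_j\pi_j\mathbf d_j(\tau)=0$$

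and exceptional weight $O(\tau^2)$.

*Comparing the ensembles.* Form one mixture from the first members of the pairs and another from the second members, both with weights $\pi$. Their averaged Laurent polynomials $1+\sum_{l\le K}\tau^{2l}Q_l$ have the same nonconstant coefficients. Both equal $1$ at $z=1$, so they coincide.

By Lemma E.1, each fixed energy moment of the two mixtures agrees up to $O(\tau^{2K+2})$. Pass to $\mathbb R^m$ and apply Lemma D.2 with $K+1$ in place of $K$. Since $\tau\le1/m$, we get $\mathsf D=O(m^{-K-1})$. Hence $t=m^K$ energy measurements have total variation distance $O(m^{-1/2})$.

Apply Lemma D.1 to both mixtures, with the same channel and $N=\lceil t^2/\tau^5\rceil$. This gives (b) and the diameter bound. By Chebyshev's inequality, the exceptional fraction is $O(\tau^2)$ except with probability at most $\tau$. Conditioning on that event gives (a), and changes the average states by $O(\tau)$. $\blacksquare$

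### 3. Proof of Corollary IV.1

Theorem III.1 shows that $\alpha+\beta\mathcal F$ is efficiently estimable.

Conversely, let $\mathcal I$ be an efficiently estimable intrinsic average, with exponents $a,K$. Suppose two weighted $d$-manifolds have equal $\mathcal F$ but different $\mathcal I$. The ensembles of Theorem IV.3 satisfy

$$\mathcal I(\mathcal M_i)=\mathcal I(M_i,\rho_i)+O(\tau^2).$$

For large $m$, estimating $\mathcal I$ to one third of the gap would distinguish them with $m^K$ copies. This contradicts Theorem IV.3(b).

Therefore $\mathcal I=\phi(\mathcal F)$ for some function $\phi$. Both invariants are affine under weighted disjoint unions, so the range of $\mathcal F$ is an interval on which $\phi$ preserves convex combinations. Hence $\phi$ is affine. $\blacksquare$
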